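# Perturbed-History Exploration in Linear MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimax regret of an episodic linear Markov decision process depends on the number of actions. With $d$ features, horizon $H$, and $n$ episodes, the best known regret bound is $\tilde O(d\sqrt{H^3n})$, and the lower bound that matches it uses exponentially many actions. We give a polynomial-time algorithm whose regret with $K$ actions is $\tilde O(\sqrt{dH^3n\log K})$ on any state space. We prove a matching lower bound for $\log K\le d$. The upper bound takes effect after a number of episodes that is nearly linear in $d$, and the regret scales with $\sqrt{dn}$ for every $n$. The algorithm measures uncertainty only through least-squares fits to perturbed data, with a constant perturbation scale. The main step of the analysis shows that $\lceil H\log K\rceil$ multiplicative policy updates explore the whole process, whatever its dimension.

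## 1 INTRODUCTION

A *linear Markov decision process (MDP)* [13] is the basic model of reinforcement learning with function approximation. Each state-action pair has $d$ known features, and both the reward and the next-state distribution are linear in them. An agent plays $n$ episodes of $H$ steps. Its *regret* is the reward that it loses by not knowing the optimal policy.

In a linear bandit, the optimal regret depends on the number of arms $K$. Up to logarithmic factors, it is $d\sqrt n$ for exponentially many arms and $\sqrt{dn\log K}$ for fewer [4, 6, 17]. Only the first regime is understood in linear MDPs. Regret $\tilde O(d\sqrt{H^3n})$ is attainable [2, 11], and it cannot be improved when $K$ is exponential in $d$ [25]. However, the algorithms that attain it enumerate the actions. Thus they are efficient in the regime where this lower bound does not apply.

The same factor of $\sqrt d$ appears in *perturbed-history exploration (PHE)* of Kveton, Szepesvári, Ghavamzadeh, and Boutilier [16], which fits a linear model to rewards mixed with random pseudo-rewards. They argue informally that a constant perturbation scale is enough if the rewards are independent given the pulled arms. Adaptive data are not independent in this way, and their proof needs a perturbation variance of order $d$. In an MDP, independence is harder to restore, because the regression labels are themselves learned. New data can be collected whenever the policy changes. But the usual exploration schemes change the policy about $d$ times, and so the factor returns.

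This paper has four contributions. First, we show that $\lceil H\log K\rceil$ policies, computed by multiplicative updates, collect data that are informative about all policies. Second, we use this to design $\mathtt{CoverPHE}$, whose regret is $\sqrt{dn}\,\mathrm{poly}(H,\log(dKn))$ for all $n$. To our knowledge, this is the first regret bound for general linear MDPs that is sublinear in $d$. Third, we prove that its regret is $\tilde O(\sqrt{dH^3n\log K})$ once $n\ge d\,\mathrm{poly}(H,\log(dKn))$. Finally, we prove a lower bound. Together with [2, 11], our results show that the minimax regret for large $n$ is
$$\tilde\Theta\Big(\sqrt{dH^3n\,\min\{d,\log K\}}\Big).$$

## 2 SETTING

We write $[n]=\{1,\dots,n\}$ and $\langle y\rangle=\min\{y,1\}$. The projection of $y$ on the interval $[u,u']$ is $[y]_u^{u'}$. The notation $O$ hides universal constants, and $\tilde O$ also hides factors polylogarithmic in $d$, $H$, $n$, and $\log K$.

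The states form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, which are standard Borel spaces. There are $K\ge2$ actions. A pair $x=(s,a)$ has a feature vector $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. For $s\in\mathcal S_h$,
$$r(x)=\phi(x)^\top\vartheta_h\in[0,1],\qquad P(\cdot\mid x)=\phi(x)^\top\mu_h(\cdot).$$
The vector $\vartheta_h$ and the signed measures $\mu_h=(\mu_{h,1},\dots,\mu_{h,d})$ on $\mathcal S_{h+1}$ are unknown. They satisfy
$$\|\vartheta_h\|_2\le\sqrt d,\qquad \sum_{i=1}^d|\mu_{h,i}|(\mathcal S_{h+1})\le d. \tag{1}$$
Note that $\phi(x)\neq0$, because $\phi(x)^\top\mu_h(\mathcal S_{h+1})=1$. An i.i.d. initial state can be modeled by adding one step.

In step $h$ of an episode, the agent sees the features of all actions in its state $S_h$. It chooses a pair $X_h=(S_h,A_h)$ and observes $r(X_h)$. Policies may be randomized and may depend on the earlier steps of the episode.

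We write $PV(x)$ and $\mathrm{var}_x(V)$ for the mean and variance of $V$ under $P(\cdot\mid x)$. All value functions vanish on $\mathcal S_{H+1}$. Let $V^\pi$ be the value of policy $\pi$, and let $\pi^*$ be a deterministic optimal policy with values $V^*$ and $Q^*$. The agent knows $n$ and plays $\pi^{(t)}$ in episode $t$. Its *expected $n$-episode regret* is
$$R(n)=\mathbb E\sum_{t=1}^n\big(V^*(s_1)-V^{\pi^{(t)}}(s_1)\big).$$

In the algorithm and its analysis, all rewards are divided by $H$, so that values lie in $[0,1]$. Theorem 3, Lemma 8, and Theorem 9 are stated in the original scale.

## 3 PERTURBED-HISTORY EXPLORATION WITH POLICY COVERS

The algorithm has three parts: a regression routine, an exploration routine, and an outer loop that controls the regret. Its parameters are listed in Table 1.

| Constant | Value |
|---|---|
| $\iota$ | $\log(4dHKn)$ |
| $\kappa$ | $H\iota$ |
| $\lambda$ | $1/(20d^2Hn)$ |
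| $B$ | $50\lceil c_1\iota\rceil$ |
| $J$ | $\lceil H\log K\rceil$ |
| $I$ | $\lceil17\log_2\kappa\rceil$ |
| $\varepsilon_0$ | $c_2\kappa^8\sqrt{d/n}$ |
| $m_0$ | largest power of two that is at most $n/\kappa^{14}$ if $n\ge d\kappa^{52}$, and $\infty$ otherwise |

**Table 1.** Parameters of $\mathtt{CoverPHE}$. The universal constants $c_1$, $c_2$, and $c_3$ (used in Algorithm 2) are chosen sufficiently large, in this order.

### 3.1 Perturbed Fits

A *dataset* is a list of $m$ independent episodes. Fix a step $h$, a *label* that is a function of $(X_h,S_{h+1})$, and a *variance proxy* $v(x)>0$. Let $\phi_t$, $v_t$, and $Y_t$ be the feature vector, proxy, and label at step $h$ of episode $t$. The *perturbed fit* is
$$\tilde f(x)=\phi(x)^\top G^{-1}\Big[\sum_{t=1}^m\frac{\phi_t}{v_t}\big(Y_t+6\sqrt{v_t}\,Z_t\big)+6\sqrt{m\lambda}\,Z_0\Big],\qquad G=\sum_{t=1}^m\Big(\frac{\phi_t\phi_t^\top}{v_t}+\lambda I_d\Big). \tag{2}$$
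The *pseudo-rewards* $Z_t$ and the entries of $Z_0\in\mathbb R^d$ are independent random signs.

An *envelope* collects $B$ i.i.d. datasets and computes one perturbed fit on each. It returns $f^+(x)$ and $f^-(x)$, the $(B/50)$-th largest and the $(B/50)$-th smallest of the $B$ predictions at $x$. We denote these functions on layer $h$ by $\mathtt{Env}_h^\pm(\text{label},v,\text{data})$. A function of states in a label is evaluated at $S_{h+1}$. A dataset of $m$ episodes of $\pi$ is denoted by $\pi[m]$. **Every envelope uses new episodes**, with one exception that is marked in Algorithm 2.

### 3.2 Policy Covers

A *cost* is a function $c(x)\in\{0,1,2,\dots\}$ under which every state has an action of zero cost. A policy is *$c$-feasible* if it always satisfies $\sum_hc(X_h)\le H$.

To enforce feasibility, we attach to the state the cost $z\in\{0,\dots,H\}$ spent so far. Action $a$ is *available* in $y=(s,z)$ if $z+c(s,a)\le H$. The extended process is again linear, with the $d(H+1)$ features $\psi(y,a)=\phi(s,a)\otimes e_{z+c(s,a)}$.

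---
**Algorithm 1** $\mathtt{Cover}(c,v,m)$

1. Let $m'=H^3m$, and let $\pi_1$ be uniform over the available actions.
2. For $j=1,\dots,J$:
   - For $h=H,\dots,1$, on layer $h$:
     - $w_j\gets\big[\mathtt{Env}_h^+(0,v,\pi_j[m])^2/v\big]_{1/m}^1$, with features $\phi$.
     - $U\gets1$. Repeat $\lceil\log_2m'\rceil$ times: $U\gets\big[\mathtt{Env}_h^+(V_j,U,\pi_j[m'])\big]_{1/m'}^1$, with features $\psi$.
     - $Q_j\gets\min\{(H-h+1)/H,\ w_j/H+U\}$.
     - $V_j(y)\gets\sum_a\pi_j(a\mid y)Q_j(y,a)$.
   - $\pi_{j+1}(a\mid y)\gets\pi_j(a\mid y)\,Q_j(y,a)/V_j(y)$.
3. Return the *cover* $\Pi=(\pi_1,\dots,\pi_J)$.
---

The function $w_j$ is fit to pseudo-rewards alone. It is large where the data of $\pi_j$ are uninformative. The function $Q_j$ is an optimistic value of $\pi_j$ for the reward $w_j/H$.

For $N>0$, the dataset $\Pi[N]$ consists of $T=\max\{50,\lceil N/(Jm)\rceil\}$ blocks of $m$ episodes from each $\pi_j$. It has between $N$ and $N+50Jm$ episodes.

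### 3.3 Algorithm $\mathtt{CoverPHE}$

Stage 1 of $\mathtt{CoverPHE}$ eliminates actions, and already has the optimal dependence on $d$ and $n$. Stage 2 improves the dependence on $H$. The algorithm stops as soon as it has played $n$ episodes. We call one iteration of line 2 or line 5 a *phase*.

---
**Algorithm 2** $\mathtt{CoverPHE}$

*Stage 1*

1. Set the active actions to $\mathcal A(s)=[K]$ for all $s$.
2. For $m=2,4,8,\dots,m_0$:
   - $\Pi\gets\mathtt{Cover}(c,1,m)$, where $c(s,a)=(H+1)\mathbb 1\{a\notin\mathcal A(s)\}$.
   - For $h=H,\dots,1$, on layer $h$:
     - $Q^\pm\gets[\mathtt{Env}_h^\pm(r+V^\pm,1,\Pi[m])]_0^1$.
     - $V^\pm(s)\gets\max_{a\in\mathcal A(s)}Q^\pm(s,a)$.
   - $W(s)\gets\max_{a\in\mathcal A(s)}(Q^+-Q^-)(s,a)$.
   - Remove from $\mathcal A(s)$ every $a$ with $\max\{Q^+(s,a),Q^-(s,a)\}<V^-(s)$.

*Stage 2* (the final $\Pi$, $Q^-$, $V^-$, and $W$ are kept fixed)

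3. On every layer, compute upper envelopes $g_1$ and $g_3$ for the labels $(V^-)^2$ and $W^2$, and a lower envelope $g_2$ for the label $V^-$. Use proxy $1$ and data $\Pi[m_0]$, and project the results on $[0,1]$. Set $v\gets\max\{1/n,\ g_1-g_2^2+Hg_3\}$.
4. Set $Q\gets Q^-$. Below, $V(s)$ always denotes $\max_{a\in[K]}Q(s,a)$.
5. For $\varepsilon=H\varepsilon_0,\ H\varepsilon_0/2,\ H\varepsilon_0/4,\dots$:
   - $\Delta(s,a)\gets V(s)-Q(s,a)$ and $N\gets c_3dHI^2/\varepsilon^2$.
   - For each *level* $i=0,\dots,I$:
     - $\Pi_i\gets\mathtt{Cover}(\lfloor H\Delta/(2^i\varepsilon)\rfloor,\ v,\ d2^I)$.
     - $F_i\gets\mathtt{Env}_h^-(r+V^-,v,\Pi_i[2^{-i}N])$ on every layer $h$. *These $H$ envelopes share their $B$ datasets.*
   - For $h=H,\dots,1$, on layer $h$:
     - $F_i'\gets\mathtt{Env}_h^-(\sqrt H(V-V^-),v,\Pi_i[2^{-i}N/H])$ for every level $i$.
     - $Q\gets\max\{Q^-,\ \max_i(F_i+F_i'/\sqrt H)\}$.
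---

### 3.4 Informal Justification

Every regression has its labels and sampling policies fixed before its data are collected. Therefore, the independence assumed in Section 3.1 of [16] holds exactly. The pseudo-rewards have a larger variance than the labels, and so a perturbed fit is optimistic with a constant probability.

New data are affordable only if few policies are tried. Consider $H=1$, with a single state. The probability of action $a$ is multiplied by $Q_j(a)/V_j$ in iteration $j$. It starts at $1/K$ or more and never exceeds one. Hence no action can be much more uncertain than the average for more than about $\log K$ iterations. The average uncertainty is $O(d/m)$, because it is measured under the policy that collected the data. Geometric means carry this argument through random transitions, at the price of $H$ times as many iterations.

Stage 1 wastes factors of $H$, because it uses each episode at one step only and tolerates a loss in every step. Stage 2 shares the episodes across steps and weights them by variance. It also limits the *total* estimated loss of a trajectory. Trajectories that may lose $2^i\varepsilon$ receive a fraction of about $2^{-i}$ of the episodes.

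### 3.5 Efficient Implementation

An envelope is stored as $B$ parameter vectors. Every function in Algorithms 1 and 2 can be evaluated at a state from its $K$ feature vectors and the stored envelopes of its layer. These functions are needed only at visited states. Thus $\mathtt{CoverPHE}$ performs $\mathrm{poly}(d,H,K,n)$ arithmetic operations.

## 4 ANALYSIS

Section 4.1 defines the event on which the analysis takes place. Section 4.2 proves a general guarantee for $\mathtt{Cover}$. Section 4.3 derives the regret bound from it, and Section 4.4 gives the lower bound. All lemmas are proved in Appendix A.

### 4.1 Notation

We call a linear MDP *small* if each layer has at most $M+1$ states, where $M=108d^2H^3n^5$. In a small MDP, we relax the second bound in (1) to $3d$. We analyze small MDPs first, and remove this restriction in Lemma 8.

Let $\mathbb E^\pi$ be the expectation over one episode of $\pi$, with all learned functions held fixed. For $\pi^*$, we write $\mathbb E^*$ and $\mathbb P^*$.

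An envelope is *valid* if the conditional mean of its label is $f(x)=\phi(x)^\top\theta$ with $\|\theta\|_2^2\le20d^2H$, and the conditional variance is at most $v(x)$. The same definition applies with $\psi$ in place of $\phi$. The condition on the mean holds for all three kinds of labels that we use:

- For $r+V$ with $|V|\le1$, we have $\|\theta\|_2\le4d$.
- For $V$ with $|V|\le\sqrt H$, we have $\|\theta\|_2\le3d\sqrt H$.
- For a function $V$ of the extended state with $|V|\le1$, we have $\|\theta\|_2\le3d\sqrt{H+1}$.

The *leverage* of $x$ in (2) is $\ell(x)=\phi(x)^\top G^{-1}\phi(x)/v(x)$. It is random because the dataset is. Let $\ell_-(x)$ and $\ell_+(x)$ be the smallest numbers such that
$$\mathbb P(\ell(x)\le\ell_-(x))\ge0.5,\qquad \mathbb P(\ell(x)\le\ell_+(x))\ge0.995,$$
given the history before the data are collected. Let $\mathcal E$ be the event that every valid envelope computed by the algorithm satisfies
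$$\sqrt{v\ell_-}\le f^+-f\le100\sqrt{v\ell_+},\qquad \sqrt{v\ell_-}\le f-f^-\le100\sqrt{v\ell_+} \tag{3}$$
at all points of its layer.

### 4.2 General Coverage Bound

The following result holds for any cost and any variance proxy.

**Theorem 1.** *For $m\le2n$, $\mathtt{Cover}(c,v,m)$ plays $O(\kappa^5m)$ episodes, all with $c$-feasible policies. Suppose that it finishes, and let $\bar w=(\prod_{j=1}^Jw_j)^{1/J}$. On event $\mathcal E$:*

*(a) Every $c$-feasible policy $\pi$ satisfies $\mathbb E^\pi\sum_h\bar w(X_h)=O(dH/m)$.*

*(b) Every valid envelope with features $\phi$, proxy $v$, and data $\Pi[N]$ satisfies*
$$f^+(x)-f^-(x)\le600\sqrt{m\,v(x)\bar w(x)/N}\qquad\text{whenever }\bar w(x)\le1/2.$$

The proof needs one lemma, on the values computed in Algorithm 1.

**Lemma 2 (Policy evaluation).** *On event $\mathcal E$, for every $j\in[J]$, we have $Q_j\ge w_j/H+PV_j$ at all available pairs, and $V_j(s_1,0)=O(d/m)$.*

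*Proof of Theorem 1.* The number of episodes is $JHB(m+m'\lceil\log_2m'\rceil)=O(H^5\iota^3m)$. The policies choose only available actions.

(a) Let $\bar Q$ and $\bar V$ be the geometric means of $Q_j$ and $V_j$ over $j\in[J]$. The policy updates telescope. For any available action,
$$\prod_{j=1}^J\frac{Q_j(y,a)}{V_j(y)}=\frac{\pi_{J+1}(a\mid y)}{\pi_1(a\mid y)}\le K.$$
The geometric mean is increasing, concave, and homogeneous on $[0,\infty)^J$, and hence superadditive. By Lemma 2 and Jensen's inequality,
$$K^{1/J}\bar V(y)\ \ge\ \bar Q(y,a)\ \ge\ \bar w(s,a)/H+P\bar V(y,a).$$
This holds for *every* available action. So we can apply it $H$ times along any feasible policy, and get
$$\mathbb E^\pi\sum_h\bar w(X_h)\le HK^{H/J}\,\bar V(s_1,0).$$
The claim follows from $K^{H/J}\le e$ and Lemma 2.

(b) Fix $x$ with $\bar w(x)\le1/2$, and let $u_j=1/w_j(x)-1\ge0$. By the inequality of arithmetic and geometric means,
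$$\sum_ju_j\ge J\Big(\frac1{\bar w(x)}-1\Big)\ge\frac J{2\bar w(x)}.$$
The envelope that defines $w_j$ is valid with $f=0$. So (3) gives $w_j(x)\ge\langle\ell_-(x)\rangle$, where $\ell_-$ refers to a block of $m$ episodes of $\pi_j$. Thus $u_j\le1/\ell_-(x)$, and each such block in $\Pi[N]$ has inverse leverage at least $u_j$ with probability at least $1/2$.

The matrix $G$ of $\Pi[N]$ is the sum of the matrices of its blocks. Moreover,
$$1/\ell(x)=v(x)\min\{b^\top Gb:\ b^\top\phi(x)=1\}$$
is superadditive in $G$. The blocks are independent and $\sum_ju_j^2\le(\sum_ju_j)^2$. By Hoeffding's inequality, the whole dataset has $1/\ell(x)\ge(T/4)\sum_ju_j$ with probability at least $1-e^{-T/8}>0.995$. Therefore,
$$\ell_+(x)\le\frac{8\bar w(x)}{JT}\le\frac{8m\bar w(x)}N.$$
Now apply (3) and $200\sqrt8<600$. ∎

### 4.3 Expected $n$-Episode Regret of $\mathtt{CoverPHE}$

We now state our main result. Recall that $\iota=\log(4dHKn)$ and $\kappa=H\iota$.

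**Theorem 3.** *In any linear MDP and for any $n$, the regret of $\mathtt{CoverPHE}$ is*
$$R(n)=O\big(\kappa^{11/2}\sqrt{dn}\big).$$
*If $n\ge d\kappa^{52}$, then*
$$R(n)=O\big(\sqrt{dH^3n\,\iota}\ \log^2\kappa\big)=\tilde O\big(\sqrt{dH^3n\log K}\big).$$

Neither bound has an additive term of order $d^2$. In particular, for any fixed accuracy, $d\,\mathrm{poly}(H,\log(dK))$ episodes are enough to learn a near-optimal policy.

The proof uses five lemmas. The first shows that a constant perturbation scale is sufficient.

**Lemma 4 (Envelopes).** *In a small MDP, $\mathbb P(\mathcal E)\ge1-1/n$.*

The second describes Stage 1.

**Lemma 5 (Elimination).** *On event $\mathcal E$, the action $\pi^*(s)$ is never removed. In a completed phase of Stage 1 with parameter $m$,*
$$Q^-\le r+PV^-,\qquad Q^-\le Q^*\le Q^+,\qquad 0\le V^*-V^-\le W.$$
*Moreover, $\mathbb E^\pi W(S_h)^2=O(dH^2/m)$ for all $h$ and all policies $\pi$ that use only actions active at the start of the phase. Every episode of a phase with parameter $m$, completed or not, has regret $O(H^2\sqrt{d/m})$.*

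Suppose that Stage 2 is reached. Then $m_0\ge n/(2\kappa^{14})$, and for a sufficiently large $c_2$ the final $W$ satisfies
$$\mathbb E^*W(S_h)^2\le\varepsilon_0^2\qquad\text{for all }h. \tag{4}$$
The next two lemmas describe Stage 2.

**Lemma 6 (Variance).** *On event $\mathcal E$,*
$$\mathrm{var}_x(V^-)+H\,P(W^2)(x)\le v(x)\le2\,\mathrm{var}_x(V^*)+\zeta(x),$$
*where $\zeta\ge0$ and $\mathbb E^*\sum_h\zeta(X_h)=O(2^{-I})$.*

**Lemma 7 (Refinement).** *On event $\mathcal E$, every episode played for level $i$ in a phase with parameter $\varepsilon$ has regret at most $3\cdot2^i\varepsilon$.*

The last lemma removes the restriction on the number of states.

**Lemma 8 (State reduction).** *Consider an algorithm that observes states only through their layers and features. If $R(n)\le R_0$ in all small MDPs, then $R(n)\le R_0+2H$ in all linear MDPs.*

*Proof of Theorem 3.* By Lemmas 4 and 8, it is enough to bound the regret on event $\mathcal E$ in a small MDP. The remaining terms add at most $3H$ in the original scale.

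A phase of Stage 1 has $O(\kappa^5m)$ episodes, and $m$ doubles. So episode $t$ belongs to a phase with $m=\Omega(t/\kappa^5)$. By Lemma 5, its regret is $O(\kappa^{9/2}\sqrt{d/t})$. Hence the first $t$ episodes of Stage 1 have total regret $O(\kappa^{9/2}\sqrt{dt})$. If $n<d\kappa^{52}$, there is no Stage 2, and the first claim follows after multiplying by $H$.

Now let $n\ge d\kappa^{52}$. Stage 1 has $O(\kappa^5m_0)=O(n/\kappa^9)$ episodes, and thus regret $O(\sqrt{dn})$.

In a phase of Stage 2, level $i$ uses at most $2B2^{-i}N+O(\kappa^5d2^I)$ episodes. We charge the first term according to Lemma 7, and the second at one unit per episode. The regret of the phase is
$$O\big(IBN\varepsilon+Id\kappa^{22}\big)=O\big(I^2B\sqrt{dHN}+Id\kappa^{22}\big).$$
The first phase has $N=\Theta(I^2n/(H\kappa^{16}))$, so that $BN=O(n)$ and $N=\Omega(n/\kappa^{17})$. The value of $N$ quadruples between phases, and a completed phase has $BN\le n$. Therefore, $O(I)$ phases are started, and the last of them has $BN=O(n)$. Their total regret is
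$$O\big(I^2\sqrt{dHnB}+I^2d\kappa^{22}\big).$$
Finally, $d\kappa^{22}\le\sqrt{dn}$, $B=O(\iota)$, and $I=O(\log\kappa)$. Multiplying by $H$ gives the second claim, which implies the first for these $n$. ∎

### 4.4 Lower Bound

The second bound in Theorem 3 is optimal up to logarithmic factors whenever $\log K\le d$.

**Theorem 9.** *Let $d\ge5$, $H\ge4$, $K\ge2$, and $n\ge dH\min\{d,\log_2K\}$. For any algorithm, there is a linear MDP with $K$ actions in which*
$$R(n)=\Omega\Big(\sqrt{dH^3n\,\min\{d,\log K\}}\Big).$$

The proof is in Appendix A.7. It combines independent low-dimensional copies of the instance of Zhou, Gu, and Szepesvári [25].

## 5 RELATED WORK

Our starting point is the informal argument for PHE in [16]. Separating data to restore independence goes back to Auer [4] and Chu et al. [6], and it is the reason for the $\sqrt{dn\log K}$ rate in linear bandits [17]. Gopalan [10] recently obtained $O(d\sqrt n)$ regret on a fixed action set with a dimension-free perturbation scale, by freezing the sampling mean in stages. None of these settings requires planning under unknown transitions.

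Jin et al. [13] proved $\tilde O(\sqrt{d^3H^4n})$ regret in linear MDPs. Agarwal, Jin, and Zhang [2] and He et al. [11] improved the leading term to $\tilde O(d\sqrt{H^3n})$, with additive terms of a higher degree in $d$. These results allow adversarial initial states, which ours do not. Randomized value iteration was analyzed by Zanette et al. [24] and Ishfaq et al. [12], with a larger dependence on $d$. Combining several perturbed fits into an optimistic estimate appears in [12]. Ash et al. [3] use fits to pure noise as exploration bonuses.

Sample complexity linear in $d$ is known with a simulator and anchor states [22]. Fixed-design confidence intervals have also been used for kernel-based reinforcement learning [15, 23]. Those works study sample complexity rather than regret, and their bounds depend on the dimension of the state-action space. Wagenmaker et al. [21] explore linear MDPs using first-order guarantees, with a sample complexity quadratic in $d$.

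The closest algorithm to $\mathtt{Cover}$ is the optimistic natural policy gradient of Liu et al. [18]. It also evaluates policies optimistically on new on-policy data, and its sample complexity is of order $d^2/\varepsilon^3$. Our policy update is the reward-weighted update of Dayan and Hinton [8]. For $H=1$, it is a sampled version of the multiplicative algorithm for optimal design [20], whose fast convergence was proved by Cohen et al. [7] with a telescoping argument. Theorem 1 extends that argument to unknown dynamics and to all policies at once.

The outer loop uses several known ideas: action elimination [9], reference values [19], the law of total variance [5], variance-weighted regression [25], pessimism [14], and sampling in inverse proportion to estimated gaps [1].

## 6 CONCLUSIONS

We showed that the linear dependence on $d$ in the regret of linear MDPs is caused only by exponentially large action sets. With $K$ actions and $\log K\le d$, the minimax regret for large $n$ is $\tilde\Theta(\sqrt{dH^3n\log K})$. It is attained in polynomial time by least-squares fits with a constant perturbation scale.

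Several questions remain. First, our constants and the exponent of $H$ in the condition $n\ge d\kappa^{52}$ are large. We did not optimize them, and we make no claim about practical performance. Second, the initial state must be fixed or i.i.d. Third, the absence of a $d^2$ term suggests an extension to kernels, but our proof of Lemma 8 uses finite dimension.

## A PROOFS

### A.1 Proof of Lemma 2

We first bound the leverage under the sampling policy. Consider $m$ i.i.d. episodes of $\pi$, features of dimension $D$, and one more independent point $X_h$. Add the rank-one term of that point to $G$. By the Sherman-Morrison formula, its leverage in the enlarged matrix is $\ell/(1+\ell)\ge\langle\ell\rangle/2$. The $m+1$ leverages in the enlarged matrix are exchangeable and sum to at most $D$. Thus $\langle\ell(X_h)\rangle$ has mean at most $2D/m$. Since $\ell(x)\ge\ell_+(x)$ with probability at least $0.005$,
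$$\mathbb E^\pi\langle\ell_+(X_h)\rangle\le400D/m. \tag{5}$$
By (3), $w_j\le1/m+10^4\langle\ell_+\rangle$. Hence $\mathbb E^{\pi_j}w_j(X_h)=O(d/m)$.

Now fix $h$. By construction, $V_j\in[0,(H-h)/H]$ on layer $h+1$. So the variance of this label is at most its mean $PV_j$. The initial $U=1$ is at least $PV_j$. If $U\ge PV_j$, the next envelope is valid, and by (3) the updated function $U'$ is also at least $PV_j$. Since $w_j/H+PV_j\le(H-h+1)/H$, this proves the first claim.

By (3) again,
$$U'\le PV_j+\frac1{m'}+\big\langle100\sqrt{U\ell_+}\big\rangle.$$
Distinguishing $\ell_+\le1$ from $\ell_+>1$, we bound the last term by
$$100\sqrt{U\langle\ell_+\rangle}+\langle\ell_+\rangle\le\frac U{H+1}+O(H)\langle\ell_+\rangle.$$
Let $p_h$ be the mean of $V_j$ at step $h$ under $\pi_j$. We apply (5) with $D=d(H+1)$ and sample size $m'=H^3m$, and get
$$\mathbb E^{\pi_j}U'\le p_{h+1}+\frac{\mathbb E^{\pi_j}U}{H+1}+O\Big(\frac d{Hm}\Big).$$
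After $\lceil\log_2m'\rceil$ repetitions, the initial $U$ contributes at most $1/m'$. The final $U$ therefore has mean at most $(1+1/H)p_{h+1}+O(d/(Hm))$. Adding $w_j/H$ yields
$$p_h\le(1+1/H)\,p_{h+1}+O\big(d/(Hm)\big).$$
Since $p_{H+1}=0$ and $(1+1/H)^H\le e$, we have $V_j(s_1,0)=p_1=O(d/m)$. ∎

### A.2 Proof of Lemma 4

Fix an envelope and condition on the history before its data are collected. This history determines whether it is valid. Suppose that it is, and fix a point $x$.

Take one dataset, of size $m\le n$, and condition on its pairs at step $h$. The labels are then independent. Let $b=G^{-1}\phi(x)$ and $\sigma^2=b^\top Gb=v(x)\ell(x)$. We have $\tilde f(x)-f(x)=\eta+6\xi$, where
$$\eta=\sum_t\frac{b^\top\phi_t}{v_t}(Y_t-\phi_t^\top\theta)-m\lambda\,b^\top\theta,\qquad \xi=\sum_t\frac{b^\top\phi_t}{\sqrt{v_t}}Z_t+\sqrt{m\lambda}\,b^\top Z_0$$
are independent. Validity and $m\lambda\|\theta\|_2^2\le1$ give
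$$\mathbb E\eta^2\le\sum_t\frac{(b^\top\phi_t)^2}{v_t}+m\lambda\|b\|_2^2=\sigma^2.$$
The variable $\xi$ is symmetric, with $\mathbb E\xi^2=\sigma^2$ and $\mathbb E\xi^4\le3\sigma^4$. By the Paley-Zygmund inequality and symmetry, $\mathbb P(\xi\ge\sigma/2)\ge3/32$. Also $\mathbb P(|\eta|\le2\sigma)\ge3/4$ and $\mathbb E(\eta+6\xi)^2\le37\sigma^2$. Therefore,
$$\mathbb P(\eta+6\xi\ge\sigma)\ge9/128,\qquad \mathbb P(|\eta+6\xi|>100\sigma)\le0.0037.$$
Now we average over the pairs in the dataset and obtain
$$\mathbb P\big(\tilde f-f\ge\sqrt{v\ell_-}\big)\ge9/256>0.03,\qquad \mathbb P\big(|\tilde f-f|>100\sqrt{v\ell_+}\big)<0.01.$$
The first bound also holds for $f-\tilde f$.

The envelope takes the order statistics at fraction $0.02$ of $B$ independent fits. By Hoeffding's inequality, (3) fails at $x$ with probability at most $4e^{-B/5000}$. There are at most $Hn$ envelopes, each with at most $(M+1)(H+1)K$ points. The union bound proves the claim for a sufficiently large $c_1$. It does not require different envelopes to be independent, so it also covers the shared datasets of $F_i$. ∎

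### A.3 Proof of Lemma 5

We use induction over phases, and assume that $\pi^*$ is active at the start of the phase. All envelopes for $Q^\pm$ are valid, because $V^\pm\in[0,1]$.

Backward induction over $h$ and (3) give $Q^-\le r+PV^-$, $Q^-\le Q^*\le Q^+$, and $V^-\le V^*\le V^+$. By definition, $V^+-V^-\le W$. Since $Q^+(s,\pi^*(s))\ge V^*(s)\ge V^-(s)$, the optimal action survives.

We apply Theorem 1(b) with $N=m$ and $v=1$ to both envelopes, and get
$$Q^+-Q^-\le PW+1200\sqrt{\bar w}.$$
This also holds where $\bar w>1/2$, because the left side is at most one. Let $\pi^W$ choose the active action that attains $W(s)$. We unroll the inequality along $\pi^W$ and use the Cauchy-Schwarz inequality. For $s\in\mathcal S_h$,
$$W(s)^2\le1200^2H\ \mathbb E^{\pi^W}\Big[\sum_{t\ge h}\bar w(X_t)\ \Big|\ S_h=s\Big].$$
The policy that follows $\pi$ before step $h$ and $\pi^W$ from then on is feasible. So Theorem 1(a) gives $\mathbb E^\pi W(S_h)^2=O(dH^2/m)$.

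An action that survives the phase has $Q^+(s,a)\ge V^-(s)$. Thus
$$V^*(s)-Q^*(s,a)\le\big(V^*(s)-V^-(s)\big)+\big(Q^+(s,a)-Q^-(s,a)\big)\le2W(s).$$
The regret of a policy is the expected sum of these gaps. Hence each policy $\pi$ of the next phase has regret at most $2\sum_h\mathbb E^\pi W(S_h)=O(H^2\sqrt{d/m})$. In the first phase, the claimed bound holds because the regret of an episode is at most one. ∎

### A.4 Proof of Lemma 6

Let $\bar w$ belong to the last cover of Stage 1. By (3),
$$g_1\ge P((V^-)^2),\qquad 0\le g_2\le PV^-,\qquad g_3\ge P(W^2).$$
This proves the lower bound.

By Theorem 1(b) and the projection on $[0,1]$, each of the three estimates is within $600\sqrt{\bar w}$ of its target. Since $|V^*-V^-|\le W$, we also have $\mathrm{var}_x(V^-)\le2\,\mathrm{var}_x(V^*)+2P(W^2)(x)$. So the upper bound holds with
$$\zeta=1/n+3H\,P(W^2)+2400H\sqrt{\bar w}.$$
The policy $\pi^*$ is feasible for this cover. By (4), the Cauchy-Schwarz inequality, and Theorem 1(a),
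$$\mathbb E^*\sum_h\zeta(X_h)\le H/n+3H^2\varepsilon_0^2+O\big(H^2\sqrt{d/m_0}\big).$$
Since $n\ge d\kappa^{52}$, we have $\varepsilon_0=O(\kappa^{-18})$ and $\sqrt{d/m_0}=O(\kappa^{-19})$. The right side is $O(\kappa^{-17})=O(2^{-I})$. ∎

### A.5 Proof of Lemma 7

Let $\beta=r+PV-Q$ be the Bellman residual of the current $Q$. We prove that at the start of the phase with parameter $\varepsilon$,
$$Q\ge Q^-,\qquad \beta\ge0,\qquad \mathbb E^*\sum_h\beta(X_h)\le\varepsilon. \tag{6}$$
The first two conditions imply $V^-\le V\le V^*$. Along $\pi^*$, they also imply
$$\beta(X_h)\le Q^*(X_h)-Q^-(X_h)\le W(S_h). \tag{7}$$

**Step 1: (6) implies the lemma.** Since $\beta-\Delta=r+PV-V$, every policy satisfies
$$V^\pi(s_1)-V(s_1)=\mathbb E^\pi\sum_h\big(\beta(X_h)-\Delta(X_h)\big).$$
For $\pi^*$, this identity and (6) give
$$V^*(s_1)-V(s_1)\le\varepsilon,\qquad \mathbb E^*\sum_h\Delta(X_h)\le\varepsilon. \tag{8}$$
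For any $\pi$, the identity and $\beta\ge0$ then bound the regret by $\varepsilon+\mathbb E^\pi\sum_h\Delta(X_h)$. A policy of level $i$ has total cost at most $H$, and rounding loses less than one unit of cost per step. So it satisfies $\sum_h\Delta(X_h)\le2^{i+1}\varepsilon$, and its regret is at most $3\cdot2^i\varepsilon$.

**Step 2: the first two conditions.** In the first phase, (6) follows from Lemma 5, (4), and (7). Now assume (6) for a phase that is completed, so that $N\le n$. Below, $\Delta$ is the gap used in that phase, while $Q$, $V$, and $\beta$ are its outputs.

The envelopes $F_i$ are valid by Lemma 6. Suppose that $V^-\le V\le V^*$ on layer $h+1$. Then $0\le V-V^-\le W$ there, and so the envelopes $F_i'$ on layer $h$ are valid by Lemma 6. By (3),
$$F_i+F_i'/\sqrt H\le r+PV^-+P(V-V^-)=r+PV.$$
Also $Q^-\le r+PV^-\le r+PV$. Thus $Q^-\le Q\le r+PV\le Q^*$ on layer $h$, and the backward induction continues.

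**Step 3: coverage and variance of each level.** Let $m=d2^I$, and let $\bar w_i$ belong to $\Pi_i$. Along an episode of $\pi^*$, let $i_h$ be the smallest integer $i\ge0$ such that $\sum_{t\le h}\Delta(X_t)\le2^i\varepsilon$. It is nondecreasing in $h$ and is determined by $X_1,\dots,X_h$. By (8) and Markov's inequality, $\mathbb P^*(i_H\ge i)\le2^{1-i}$.

Fix $i\le I$. Consider the policy that follows $\pi^*$ while its action is available at level $i$, and takes actions of zero cost afterwards. It is feasible, and it agrees with $\pi^*$ through step $h$ whenever $i_h\le i$. By Theorem 1(a),
$$\mathbb E^*\sum_h\bar w_i(X_h)\mathbb 1\{i_h=i\}=O(dH/m). \tag{9}$$

The terms $\mathbb 1\{i_h\ge i\}(V^*(S_{h+1})-PV^*(X_h))$ are martingale differences. Their sum is zero if $i_H<i$. Otherwise it equals $\sum_{h\ge\tau}r(X_h)-V^*(S_\tau)\in[-1,1]$, where $\tau$ is the first step with $i_\tau\ge i$. Taking second moments,
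$$\mathbb E^*\sum_h\mathrm{var}_{X_h}(V^*)\mathbb 1\{i_h\ge i\}\le2^{1-i}.$$
Together with Lemma 6, this gives
$$\mathbb E^*\sum_hv(X_h)\mathbb 1\{i_h=i\}=O(2^{-i}). \tag{10}$$

**Step 4: the residual is halved.** Call step $h$ *covered* if $i_h\le I$ and $\bar w_{i_h}(X_h)\le1/2$. At a covered step with $i_h=i$, we apply Theorem 1(b) to $F_i$ and $F_i'$. The division of $F_i'$ by $\sqrt H$ offsets its smaller sample size, and so
$$\beta(X_h)\le1200\sqrt{2^im\,v(X_h)\bar w_i(X_h)/N}.$$
By the Cauchy-Schwarz inequality, (9), and (10), each level contributes $O(\sqrt{dH/N})$ to $\mathbb E^*\sum_h\beta(X_h)$.

By (9) and Markov's inequality, the expected number of steps that are not covered is at most
$$H2^{-I}+O(IdH/m)=O(IH2^{-I}).$$
By (7), (4), and the Cauchy-Schwarz inequality, these steps contribute
$$O\Big(\sqrt{H\varepsilon_0^2\cdot IH2^{-I}}\Big)=O\Big(\sqrt{IdH/n}\Big),$$
where we used $2^I\ge\kappa^{17}\ge H\kappa^{16}$. Since $N\le n$,
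$$\mathbb E^*\sum_h\beta(X_h)=O\big(I\sqrt{dH/N}\big)=O(\varepsilon/\sqrt{c_3}).$$
The hidden constant does not depend on $c_3$. So this is at most $\varepsilon/2$ for a sufficiently large $c_3$, and (6) holds in the next phase. ∎

### A.6 Proof of Lemma 8

We construct a random small MDP that is almost indistinguishable from the given one in $n$ episodes.

Let $\nu_h$ be the probability measure proportional to $\sum_i|\mu_{h,i}|$, and let $\rho_h$ be the vector density of $\mu_h$ with respect to $\nu_h$. After a change on a null set, $\|\rho_h\|_1\le d$ everywhere and $\phi(x)^\top\rho_h\ge0$ for all $x$ in layer $h$. For the latter, it suffices to consider a countable dense set of feature vectors.

For each $h$, draw $M$ independent states $s_{h,1},\dots,s_{h,M}$ from $\nu_h$. Let $\delta=1/(3n^2H)$, and let $\mathcal G$ be the event that
$$\Big\|\frac1M\sum_{k=1}^M\rho_h(s_{h,k})-\mu_h(\mathcal S_{h+1})\Big\|_2\le\delta\qquad\text{for all }h.$$
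On $\mathcal G$, we define a new MDP. Its layer $h+1$ contains one copy of each sampled state and a *spare* copy of an arbitrary state of that layer. Copies inherit features and rewards. The transition measures are
$$\mu_h'(k)=\frac{\rho_h(s_{h,k})}{(1+\delta)M},\qquad \mu_h'(\text{spare})=\mu_h(\mathcal S_{h+1})-\sum_k\mu_h'(k).$$
On $\mathcal G$, every $\phi(x)^\top\mu_h'$ is a probability distribution. The total variations sum to at most $3d$. So the new MDP is small.

Let $\mathbb P_0$ be the law of the states and actions of an agent over $n$ episodes of the original MDP. Let $\mathbb P_1$ be the corresponding sub-probability law in the new MDP, restricted to $\mathcal G$, with each copy replaced by its original state. We bound $\mathbb P_1$ from below by keeping only the runs that visit no spare copy and no copy twice.

There are at least $(M-n)^{nH}$ such sequences of indices. For each sequence, the states attached to its indices are independent draws from the measures $\nu_h$. Each transition has weight $\phi^\top\rho_h/((1+\delta)M)$, and $\phi(x)^\top\rho_h$ is the density of $P(\cdot\mid x)$. So, before the restriction to $\mathcal G$, the sequence contributes the measure $((1+\delta)M)^{-nH}\,\mathbb P_0$.

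Now condition on the visited states. They contribute at most $2nd/M\le\delta/2$ to the deviation in the definition of $\mathcal G$. The contribution of the other states is centered and has second moment at most $d^2/M$. By Chebyshev's inequality, $\mathcal G$ has conditional probability at least $1-4Hd^2/(M\delta^2)$. Therefore,
$$\mathbb P_1\ge\Big(1-\frac nM\Big)^{nH}(1+\delta)^{-nH}\Big(1-\frac{4Hd^2}{M\delta^2}\Big)\mathbb P_0\ge\Big(1-\frac1n\Big)\mathbb P_0.$$

The total reward lies in $[0,nH]$, and $\mathbb P_1$ has mass at most one. Hence the integrals of the total reward under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $H$. We apply this to the algorithm, and to the agent that follows $\pi^*$ on states and their copies. In each small MDP, the second agent earns at most $R_0$ more than the first in expectation. Thus $R(n)\le R_0+2H$. ∎

### A.7 Proof of Theorem 9

Let
$$k=\min\Big\{\lfloor\log_2K\rfloor,\Big\lfloor\frac{d-3}2\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac{d-1}{2k+2}\Big\rfloor,\qquad p=\frac1{2H},\qquad \gamma=\sqrt{\frac{qp}{512n}}.$$
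Then $k=\Theta(\min\{d,\log K\})$ and $qk=\Theta(d)$. The condition on $n$ gives $k\gamma\le p/2$. We map the actions onto $\{-1,1\}^k$ and identify each action with its image.

**Instance.** Each layer after the first has states $1,\dots,q$ and a goal. The goal is absorbing and has reward one. All other rewards are zero. From $s_1$, the agent moves to a uniformly random $b\in[q]$. For $2\le h\le\lfloor H/2\rfloor$, action $a$ in state $b$ leads to the goal with probability $p+\gamma a^\top\tau_{b,h}$, where $\tau_{b,h}\in\{-1,1\}^k$ is unknown. Otherwise, and in all later steps, the agent stays in $b$.

The pair $(b,a)$ has features $(1,a)/\sqrt{k+1}$ in the $b$-th block of $k+1$ coordinates. The goal has features $e_d$, and $s_1$ has features $e_1$. This is a linear MDP. Its total variations sum to at most $q\sqrt{k+1}(1+2k\gamma)+1\le d$, so (1) holds.

**Cost of a mistake.** Under any policy and from any non-goal state, the goal is reached with probability at most $(3p/2)(H/2)=3/8$. For $h\le H/2$, the optimal values of the goal and of $b$ in layer $h+1$ thus differ by at least $(5/8)(H-h)\ge H/4$. Each coordinate in which $a$ differs from $\tau_{b,h}$ adds at least $H\gamma/2$ to the gap of $a$.

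**Probability of a mistake.** Fix an episode, a state $b$, a step $2\le h\le\lfloor H/2\rfloor$, and a coordinate. Compare two instances that differ only in this coordinate of $\tau_{b,h}$. One visit to $b$ at step $h$ contributes at most $16\gamma^2/p$ to their KL divergence, and the expected number of visits is at most $n/q$.

Condition on the fixed episode entering $b$, which has probability $1/q$ independently of the past. The two laws of the history up to the action at step $h$ have KL divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The agent is still in $b$ with probability at least $5/8$. So the two probabilities of being in $b$ and choosing the wrong sign sum to at least $1/2$.

Finally, we average over all $\tau$ and sum over episodes, states, steps, and coordinates. The average regret is at least
$$\frac{H\gamma}2\cdot\frac{nk(\lfloor H/2\rfloor-1)}4=\Omega\Big(\sqrt{H^3nk^2q}\Big)=\Omega\Big(\sqrt{dH^3nk}\Big).\qquad∎$$
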